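# An Elementary Proof of the Risk Bound for Backward Outcome Weighted Learning, up to Near-Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward outcome weighted learning (BOWL) estimates a dynamic treatment regime by fitting one weighted support vector machine per stage. Zhao, Zeng, Laber and Kosorok (2015) state a finite sample bound for the value of the estimated regime when Gaussian kernels are used. We give a short, self-contained argument for this bound in sequentially randomized trials with bounded rewards, bounded histories and a geometric noise condition. Its only concentration tool is Hoeffding's inequality, and it accounts for the reuse of one sample at every stage. There is one qualification, concerning fitted values in $(-n^{-m},0)$, where $n$ is the sample size and $m\ge2$ is any fixed number. If these near-ties are resolved by a simple deterministic rule, we obtain the whole bound, with a better rate and confidence level. If exact signs are used, as in the original algorithm, we obtain it with an additional term proportional to the observed fraction of near-ties. We remove this term when the later treatment effects are bounded away from zero or the stages use independent samples, but not in general.

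## 1 Introduction

Care for a chronic illness involves a series of decisions, each informed by how the patient responded to the earlier ones. A dynamic treatment regime (DTR) prescribes a treatment at each decision from the history available at that time. Its value is the mean total reward in a population that follows it, and an estimated regime is judged by how far its value falls below the optimum.

Zhao et al. (2012) treated a single decision as a weighted classification problem. Zhao et al. (2015) extended this idea to several stages in two ways: a backward recursion (BOWL) and a simultaneous fit (SOWL). Their Theorems 3.4 and 3.5 are the corresponding risk bounds. We address Theorem 3.4. The SOWL surrogate is not Fisher consistent (Laha et al., 2024), and a small example in Section 4 shows that Theorem 3.5 is false as stated.

The published route to Theorem 3.4 is an induction over single-stage bounds of the type developed by Steinwart and Scovel (2007). That theory rests on Talagrand's inequality, local Rademacher averages, and covering numbers derived from interpolation spaces and operator theory. Y. Liu et al. (2016) and M. Liu et al. (2024) give related bounds for augmented and constrained versions of BOWL. For a single stage, Wang (2026) obtains a bound in expectation more directly from strong convexity, an approach that goes back to Sridharan et al. (2008).

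A single-stage bound does not by itself settle the multistage problem. The weights at stage $t$ contain the signs of functions fitted to the same subjects, so the terms of the objective are dependent. For policy classes of bounded complexity this can be handled by uniform convergence (Sakaguchi, 2021), but the signs of Gaussian kernel expansions can form a class of infinite VC dimension. The proof sketch printed in Zhao et al. (2015) does not discuss this dependence. We did not have their online supplement and make no claim about it.

Our argument treats all stages at once, using three observations.

1. After clipping to $[-1,1]$, the hinge loss is linear. The comparisons between risks and values then take a few lines.
2. Clipped Gaussian kernel expansions can be approximated to any polynomial accuracy by a small finite set of piecewise polynomials.
3. Any $n$ fitted values leave a gap of polynomial width near zero. With the cut-off placed in that gap, one member of the finite set approximates the fitted function and reproduces all of its sample labels. A single union bound then controls both the estimation error and the dependence between stages.

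No symmetrization, chaining, localization or variance bound is needed. The ingredients are classical. Clipping is used as in Steinwart et al. (2007), and the calibration inequality is that of Zhang (2004). The smoothing construction follows Steinwart and Scovel (2007), and the piecewise Taylor approximation follows Kolmogorov and Tikhomirov (1959). The fact that a uniform approximation preserves labels having a margin underlies the bounds of Bartlett (1998). Our contribution is to combine these ideas through the third observation.

The result falls short of the literal Theorem 3.4 in one respect. With exact signs and no further assumption, our bound contains the fraction of subjects whose later fitted values lie in $(-n^{-m},0)$.

Section 2 describes the setting and the estimator. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 General Methodology

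### 2.1 Dynamic Treatment Regimes (DTRs)

At stage $j=1,\dots,T$, a subject with history $H_j=(X_1,A_1,\dots,A_{j-1},X_j)\in\mathcal O_j$ receives treatment $A_j\in\{-1,1\}$ and then reward $R_j$. We assume the following.

**(a)** $P(A_j=a\mid H_j,R_1,\dots,R_{j-1})=\pi_j(a,H_j)\ge c_0>0$ for $a=\pm1$, where $\pi_j$ is known.

**(b)** $0\le R_j\le B$ for some $B\ge1$, and $\mathcal O_j\subset\{h\in\mathbb R^{p_j}:|h|\le b\}$ for some $b>0$.

A regime $d=(d_1,\dots,d_T)$ consists of measurable maps $d_j:\mathcal O_j\to\{-1,1\}$. Its weight and its value from stage $t$ onward are

$$
W_t^d=\frac{\big(\sum_{j\ge t}R_j\big)\prod_{j>t}I(A_j=d_j(H_j))}{\prod_{j\ge t}\pi_j(A_j,H_j)},
\qquad V_t(d)=E\big[W_t^d\,I(A_t=d_t(H_t))\big].
$$

Then $0\le W_t^d\le M:=TBc_0^{-T}$. Write $V_t^*=\sup_dV_t(d)$ and $L_t(d)=V_t^*-V_t(d)$, with $L_{T+1}=0$.

Starting from $U_{T+1}^*=0$, define

$$
Q_t^*(h,a)=E[R_t+U_{t+1}^*(H_{t+1})\mid H_t=h,A_t=a],\qquad U_t^*(h)=\max_aQ_t^*(h,a).
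$$

The treatment effect is $\Gamma_t(h)=Q_t^*(h,1)-Q_t^*(h,-1)$, which satisfies $|\Gamma_t|\le M$. Put $d_t^*=\operatorname{sign}\Gamma_t$, with $\operatorname{sign}0=1$.

Let $\mathcal O_j^\pm=\{h\in\mathcal O_j:\pm\Gamma_j(h)>0\}$. Set $\Delta_j(h)=\operatorname{dist}(h,\mathcal O_j^\mp)$ for $h\in\mathcal O_j^\pm$, and $\Delta_j(h)=0$ elsewhere. The distance to an empty set is infinite. The last assumption is the geometric noise condition.

**(c)** There are $q_j>0$ and $C_j<\infty$ such that, for all $z>0$,

$$
E\big[|\Gamma_j(H_j)|\exp\{-\Delta_j(H_j)^2/z\}\big]\le C_jz^{q_jp_j/2}.
$$

Zhao et al. (2015) place the formal statement of their noise condition in the supplement, and refer to Steinwart and Scovel (2007) and Zhao et al. (2012) for its origin. Condition (c) is the stagewise form of Definition 2.3 of Steinwart and Scovel, which also requires a bounded domain. It is implied by the variants that divide $\Gamma_j$ by $Q_j^*(\cdot,1)+Q_j^*(\cdot,-1)$, or that count $\{\Gamma_j=0\}$ as part of the decision boundary.

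### 2.2 Backward Outcome Weighted Learning (BOWL)

We observe $n\ge2$ independent, identically distributed trajectories and write $\mathbb P_n$ for the sample average. Fix $m\ge2$ and put

$$
\gamma=n^{-m},\qquad \eta=\gamma/(2n+2).
$$

Let $\mathcal H_{j,\sigma}$ be the reproducing kernel Hilbert space of the kernel $\exp(-\sigma^2|h-h'|^2)$ on $\mathcal O_j$, and let $\phi(v)=\max(1-v,0)$. For $t=T,\dots,1$, BOWL chooses $\hat f_t\in\mathcal H_{t,\sigma_t}$ to minimize

$$
\mathbb P_n\big[\hat W_t\,\phi(A_tf(H_t))\big]+\lambda_t\|f\|^2,
\qquad
\hat W_{it}=\frac{\big(\sum_{j\ge t}R_{ij}\big)\prod_{j>t}I(A_{ij}=\tilde A_{ij})}{\prod_{j\ge t}\pi_j(A_{ij},H_{ij})}.
\tag{2.1}
$$

We allow the objective to exceed its minimum by at most $\gamma$. The estimated regime is $\hat d_j=\operatorname{sign}\hat f_j$.

The labels $\tilde A_{ij}$ decide which subjects are retained at earlier stages. To define them, divide $[-\gamma,0]$ into $n+1$ intervals of length $2\eta$. At least one has no fitted value $\hat f_j(H_{ij})$ in its interior. Let $\theta_j$ be the midpoint of the rightmost such interval, so that

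$$
|\theta_j|\le\gamma-\eta,\qquad |\hat f_j(H_{ij})-\theta_j|\ge\eta\quad(i=1,\dots,n).
\tag{2.2}
$$

We analyze two conventions together.

* **Exact signs**, as in Zhao et al. (2015): $\tilde A_{ij}=\operatorname{sign}\hat f_j(H_{ij})$. In this case put $\rho_j=n^{-1}\#\{i:-\gamma<\hat f_j(H_{ij})<0\}$.
* **Gap rule**: $\tilde A_{ij}=\operatorname{sign}\{\hat f_j(H_{ij})-\theta_j\}$. In this case put $\rho_j=0$.

Under either convention, $\tilde A_{ij}=\operatorname{sign}\{\hat f_j(H_{ij})-\theta_j\}$ for all but at most $n\rho_j$ subjects. The two conventions give the same label to every fitted value outside $(-n^{-m},0)$.

## 3 Theoretical Results

Conditions (a)–(c) are assumed throughout. Fix any $\kappa_1,\dots,\kappa_T>0$. The symbol $K_j$ denotes a constant depending only on $T,B,b,c_0,m$ and $p_j,q_j,C_j,\kappa_j$, whose value may change between occurrences. We write $[v]=\max\{-1,\min(v,1)\}$ for clipping.

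### 3.1 Relationship between excess values

For measurable $g:\mathcal O_t\to[-1,1]$, define

$$
e_t(g)=E\big\{\Gamma_t(H_t)\,(d_t^*-g)(H_t)\big\}=E\big\{|\Gamma_t(H_t)|\,|d_t^*-g|(H_t)\big\}.
$$

This is the excess hinge risk of $g$ when later treatments are optimal. It is affine in $g$, and $|e_t(g)-e_t(g')|\le M\|g-g'\|_\infty$.

**Lemma 3.1.** *Let $d$ be any regime. If $u$ is measurable and $|u|\le2$, then*

$$
E\{\Gamma_t(H_t)u(H_t)\}\le E\{W_t^dA_tu(H_t)\}+2L_{t+1}(d)/c_0.
\tag{3.1}
$$

*If $d_t=\operatorname{sign}g$ and $|g|\le1$, then*

$$
L_t(d)\le e_t(g)+L_{t+1}(d)/c_0.
\tag{3.2}
$$

### 3.2 Approximation with Gaussian kernels

The next lemma supplies a function with which to compare the estimator. The one after it reduces the problem to finitely many functions.

**Lemma 3.2.** *For every $\sigma\ge1$ there is $f^\circ\in\mathcal H_{j,\sigma}$ such that*

$$
|f^\circ|\le1,\qquad \|f^\circ\|^2\le K_j\sigma^{p_j},\qquad e_j(f^\circ)\le K_j\sigma^{-q_jp_j}.
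$$

**Lemma 3.3.** *Fix $\Lambda\ge1$. For each $s\in\{1,\dots,n\}$ there is a nonrandom finite set $\mathcal G_j(s)$ of measurable functions $\mathcal O_j\to[-1,1]$ with the following properties.*

1. *$\log|\mathcal G_j(s)|\le K_js^{p_j}n^{\kappa_j}$, where $K_j$ may also depend on $\Lambda$.*
2. *If $0<\sigma\le s$, $f\in\mathcal H_{j,\sigma}$, $\|f\|\le\Lambda n$ and $|\theta|\le1$, then some $g\in\mathcal G_j(s)$ satisfies $\|g-[f-\theta]\|_\infty<\eta$.*

### 3.3 Risk bound and convergence rates

**Theorem 3.4. (BOWL)** *Assume (a)–(c) and let $\tau\ge1$. On an event of probability at least $1-e^{-\tau}$, the following holds under either labeling convention. For every $t$, and all tuning parameters with $\lambda_j\ge1/n$ and $1\le\sigma_j^{p_j}\le n$ for $j\ge t$,*

$$
V_t^*-V_t(\hat d)\le\sum_{j=t}^T(3/c_0)^{j-t}K_j\{\xi_j+\rho_jI(j>t)\},
\tag{3.3}
$$

*where*

$$
\xi_j=\lambda_j\sigma_j^{p_j}+\sigma_j^{-q_jp_j}+\Big(\frac{n^{\kappa_j}\sigma_j^{p_j}+\tau}{n}\Big)^{1/2}.
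$$

The event does not depend on the tuning parameters, so they may be chosen from the data. In particular, they may depend on the number $n_j$ of subjects available at stage $j$, as they do in Zhao et al. (2015).

**Corollary 3.5.** *Assume (a)–(c). Let $\delta>0$, $0<\nu\le2$, $\tau\ge1$, $1\le n_j\le n$, $\lambda_j>0$ and $\sigma_j=\lambda_j^{-1/\{(q_j+1)p_j\}}$. Take $\kappa_j=\nu q_j/\{(4+\nu)(q_j+1)\}$ and put*

$$
\epsilon_j=K_j\left[\Big(\frac{\sigma_j^{(1-\nu/2)(1+\delta)p_j}}{n_j\lambda_j}\Big)^{2/(2+\nu)}+\frac{\tau}{n_j\lambda_j}+\lambda_j^{q_j/(q_j+1)}\right].
\tag{3.4}
$$

*Under the gap rule, on an event of probability at least $1-e^{-\tau}$,*

$$
V_t(\hat d)\ge V_t^*-\sum_{j=t}^T(3/c_0)^{j-t}\epsilon_j\qquad(t=1,\dots,T).
\tag{3.5}
$$

*With exact signs, the same holds after $K_j\rho_j$ is added to $\epsilon_j$ for $j>t$.*

Inequality (3.5) is the conclusion of Theorem 3.4 of Zhao et al. (2015), where the stated probability is $1-\sum_{j\ge t}2^{j-t}e^{-\tau}$. We have written the first term of (3.4) through the bandwidth, in the form matching their covering number bound. We have also made explicit that the constants depend on the horizon, the bounds in (b) and the noise parameters.

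In two situations the near-tie term disappears for exact signs as well.

**Proposition 3.6.** *Assume (a)–(c), use exact signs, and fix $t$. The bounds (3.3) and (3.5) at stage $t$ hold without any $\rho_j$ in each of the following cases.*

1. *For some $c>0$, $|\Gamma_j(H_j)|\ge c$ almost surely for all $j>t$. The constants then also depend on $c$.*
2. *The stages are fitted on independent samples of sizes $n_j\ge2$, with nonrandom tuning parameters. Then $n_j$ replaces $n$ at stage $j$, and the probability is at least $1-(T-t+1)e^{-\tau}$.*

**Remarks:** Suppose $q_j=q$ for all $j$. Take $\lambda_j=n^{-(q+1)/(2q+1)}$ and $\sigma_j$ as in Corollary 3.5. Under the gap rule, Theorem 3.4 gives

$$
V_1^*-V_1(\hat d)=O_p\big(n^{-q/(2q+1)+\kappa}\big)\quad\text{for every }\kappa>0.
$$

The exponent $q/(2q+1)$ is the one that Steinwart and Scovel (2007, Theorem 2.8) obtain for ordinary classification without a Tsybakov condition. It exceeds the exponent $2q/\{(4+\nu)q+2+(2-\nu)(1+\delta)\}$ that results from balancing (3.4).

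## 4 Discussion

We leave open whether $\rho_j$ can always be omitted when exact signs are used and (2.1) is minimized exactly. It cannot be omitted if any optimization error is allowed, however small.

To see this, take $T=2$, fair randomization, constant $X_1$, and $X_2$ uniform on $[0,1]$. Let $R_1=1+I(A_1=1)$ and $R_2=0$. Conditions (a)–(c) hold, and the exact stage 2 minimizer is zero. Gaussian Gram matrices at distinct points are nonsingular, so almost surely there is an $f_2$ of arbitrarily small norm with $\operatorname{sign}f_2(H_{i2})=-A_{i1}A_{i2}$ for all $i$. Its exact signs retain only the subjects with $A_{i1}=-1$. If there is at least one such subject, stage 1 recommends $-1$ and the loss in value is 1.

This is not a counterexample for exact minimizers. It shows that a proof for exact signs must use more than the near-optimality of the objective. The gap rule avoids the difficulty by moving the cut-off by less than $n^{-m}$.

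The bound for SOWL fails for a different reason, namely the inconsistency identified by Laha et al. (2024, Theorem 2). Take $T=2$, no covariates, fair randomization, $R_1=0$ and $R_2=1-A_1A_2/8$. Then $\Gamma_1=0$ and $\Delta_2=2$, so (c) holds with every exponent. Write $x=f_1$, $y_a=f_2(a)$ and $u=\max(|x|,|y_1|,|y_{-1}|)$. The unpenalized SOWL objective is

$$
\sum_{a,a'=\pm1}w_{aa'}\min(ax,a'y_a,1),
$$

where the empirical weights $w_{aa'}$ converge to $1-aa'/8$. With probability tending to one, $|w_{aa'}-1|\le1/4$ for all $a,a'$. Since

$$
\sum_{a,a'}\min(ax,a'y_a)=-\sum_a\max(|x|,|y_a|)\le-u,
$$

the objective is then at most $-u+4(u/4)=0$. For every positive penalty, the unique maximizer is therefore $f_1=f_2=0$. The resulting regime has value $7/8$, while the optimum is $9/8$. This contradicts Theorem 3.5 of Zhao et al. (2015), whose bound tends to zero for suitable penalties.

## Appendix A. Proofs

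### Proof of Lemma 3.1

Let $Q_t^d(h,a)=E\{W_t^dI(A_t=a)\mid H_t=h\}$ and $U_t^d(h)=Q_t^d(h,d_t(h))$, with $U_{T+1}^d=0$. Then $V_t(d)=EU_t^d(H_t)$. By the definition of the weights,

$$
\pi_t(A_t,H_t)W_t^d=R_t\prod_{j>t}\frac{I(A_j=d_j(H_j))}{\pi_j(A_j,H_j)}+W_{t+1}^dI(A_{t+1}=d_{t+1}(H_{t+1})),
$$

where the last term is absent for $t=T$. By (a), each factor in the product has conditional mean one given its past. Hence

$$
Q_t^d(h,a)=E\{R_t+U_{t+1}^d(H_{t+1})\mid H_t=h,A_t=a\}.
$$

Backward induction gives $D_t:=Q_t^*-Q_t^d\ge0$ and $U_t^d\le U_t^*$ almost surely, with equality for $d=d^*$. Thus $V_t^*=EU_t^*(H_t)$, and

$$
c_0\,E\sum_aD_t(H_t,a)\le ED_t(H_t,A_t)=L_{t+1}(d).
\tag{A.1}
$$

Since $\Gamma_t(H_t)-E(W_t^dA_t\mid H_t)=\sum_aaD_t(H_t,a)$, inequality (3.1) follows from (A.1).

For (3.2), write

$$
L_t(d)=E\{|\Gamma_t(H_t)|\,I(d_t(H_t)\ne d_t^*(H_t))\}+ED_t(H_t,d_t(H_t)).
$$

The first term is at most $e_t(g)$, because $|d_t^*-g|\ge1$ wherever $\operatorname{sign}g\ne d_t^*$. The second is at most $L_{t+1}(d)/c_0$ by (A.1). ∎

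### Proof of Lemma 3.2

We drop the index $j$ in this proof and the next. Let $\Phi(y)=(4/\pi)^{p/4}e^{-2|y|^2}$. Completing the square gives

$$
\int\sigma^p\,\Phi(\sigma(h-y))\,\Phi(\sigma(h'-y))\,dy=e^{-\sigma^2|h-h'|^2}.
$$

By the feature map description of a reproducing kernel Hilbert space, $\mathcal H_\sigma$ consists of the restrictions to $\mathcal O$ of the functions

$$
f(h)=\int v(y)\,\sigma^{p/2}\Phi(\sigma(h-y))\,dy,\qquad v\in L_2(\mathbb R^p),
\tag{A.2}
$$

and $\|f\|$ is the smallest $\|v\|_2$ among such representations.

For $|y|\le2b$, set $\chi(y)=1$ if $\operatorname{dist}(y,\mathcal O^+)\le\operatorname{dist}(y,\mathcal O^-)$, and $\chi(y)=-1$ otherwise. Set $\chi(y)=0$ for $|y|>2b$. Define

$$
f^\circ(h)=E\chi(h+Z/\sigma),\qquad Z\sim N(0,I_p/4).
$$

Then $|f^\circ|\le1$. Also $f^\circ$ has the form (A.2) with $v=(\sigma^2/\pi)^{p/4}\chi$, so $\|f^\circ\|^2\le K\sigma^p$.

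Let $h\in\mathcal O^+\cup\mathcal O^-$ and $r=\min\{\Delta(h)/2,b\}$. By the triangle inequality, $\chi=d^*(h)$ on the open ball of radius $r$ about $h$. Since $Ee^{|Z|^2}=2^{p/2}$, Markov's inequality gives

$$
|d^*(h)-f^\circ(h)|\le2P(|Z|\ge\sigma r)\le2^{1+p/2}\big(e^{-\sigma^2\Delta(h)^2/4}+e^{-\sigma^2b^2}\big).
$$

Multiply by $|\Gamma(h)|$ and take expectations. Condition (c) with $z=4/\sigma^2$, together with $e^{-\sigma^2b^2}\le K\sigma^{-qp}$, yields $e(f^\circ)\le K\sigma^{-qp}$. ∎

### Proof of Lemma 3.3

Extend $f$ to $\mathbb R^p$ by (A.2), with $\|v\|_2=\|f\|$. Differentiating and applying the Cauchy–Schwarz inequality gives, for every multi-index $\alpha$,

$$
\|\partial^\alpha f\|_\infty\le\Lambda n\,s^{|\alpha|}\,\|\partial^\alpha\Phi\|_2 .
$$

Fix an integer $k\ge2p(m+2)/\kappa$. For a constant $c_1\in(0,1]$, partition $[-b,b]^p$ into at most $(2b/c_1+1)^ps^pn^{\kappa/2}$ cubes of side at most $c_1n^{-\kappa/(2p)}/s$.

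On each cube, replace $f-\theta$ by its Taylor polynomial of degree $k-1$ at the center. The error is at most

$$
Kn\big(c_1n^{-\kappa/(2p)}\big)^k\le Kc_1^kn^{-m-1},
$$

where $K$ does not depend on $c_1$. Since $\eta\ge n^{-m-1}/3$, a sufficiently small constant $c_1$ makes this error at most $\eta/3$.

Each polynomial has at most $k^p$ coefficients, all bounded by $Kn^k$ in absolute value, and its centered monomials are bounded by one on the cube. Rounding the coefficients to multiples of $\eta/(3k^p)$ therefore adds an error of at most $\eta/3$. It leaves at most $n^K$ possible polynomials per cube.

Let $\mathcal G(s)$ consist of all the resulting piecewise polynomials, clipped to $[-1,1]$. Clipping does not increase distances, so the second property holds. Finally, $\log|\mathcal G(s)|\le Ks^pn^{\kappa/2}\log n\le Ks^pn^\kappa$. ∎

### Proof of Theorem 3.4

Earlier stages do not affect later ones, so we may suppose that the restrictions on $\lambda_j$ and $\sigma_j$ hold for all $j$. Let $f_j^\circ$ be given by Lemma 3.2 with $\sigma=\sigma_j$. Then $\|f_j^\circ\|^2\le K_jn$. Comparing (2.1) with its value at zero gives $\|\hat f_j\|^2\le(M+1)n$. Lemma 3.3 therefore applies to both functions with a constant $\Lambda$.

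**Step 1: One union bound.** Consider any $t$, any $s_t,\dots,s_T\in\{1,\dots,n\}$, and any functions $g_t^\circ\in\mathcal G_t(s_t)$ and $g_j\in\mathcal G_j(s_j)$ for $j\ge t$. With $d_j=\operatorname{sign}g_j$, put

$$
Y=W_t^dA_t\,(g_t^\circ-g_t)(H_t),\qquad
\ell=\tau+\log(Tn^T)+2\sum_{j\ge t}\log|\mathcal G_j(s_j)|.
$$

Since $|Y|\le2M$, the inequality of Hoeffding (1963) states that

$$
EY\le\mathbb P_nY+M\sqrt{8\ell/n}
\tag{A.3}
$$

fails with probability at most $e^{-\ell}$. There are at most $Tn^T$ choices of $(t,s_t,\dots,s_T)$, and each allows at most $\prod_{j\ge t}|\mathcal G_j(s_j)|^2$ choices of functions. Hence (A.3) holds for all choices on an event of probability at least $1-e^{-\tau}$.

The rest of the proof is deterministic on this event. Expectations refer to a new trajectory, with all functions held fixed.

**Step 2: Rounding the fitted functions.** Take $s_j=\lceil\sigma_j\rceil\le2\sigma_j$. By Lemma 3.3, the last term in (A.3) is at most $\sum_{j\ge t}K_j\xi_j$. For each $j$, choose $g_j,g_j^\circ\in\mathcal G_j(s_j)$ with

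$$
\|g_j-[\hat f_j-\theta_j]\|_\infty<\eta,\qquad\|g_j^\circ-f_j^\circ\|_\infty<\eta,
$$

and let $d_j=\operatorname{sign}g_j$. By (2.2),

$$
\|g_j-[\hat f_j]\|_\infty\le\gamma,\qquad
d_j(H_{ij})=\operatorname{sign}\{\hat f_j(H_{ij})-\theta_j\}\quad\text{for all }i.
\tag{A.4}
$$

Consequently $W_t^d=\hat W_t$ for all but at most $n\sum_{j>t}\rho_j$ subjects. Both weights lie in $[0,M]$.

**Step 3: Comparing objectives.** For $a=\pm1$ we have $\phi(av)\ge1-a[v]$, with equality when $|v|\le1$. Comparing (2.1) at $\hat f_t$ and at $f_t^\circ$ therefore gives

$$
\mathbb P_n\big\{\hat W_tA_t\,(f_t^\circ-[\hat f_t])(H_t)\big\}\le\lambda_t\|f_t^\circ\|^2+\gamma.
$$

Replace the two functions by $g_t^\circ$ and $g_t$, and then replace $\hat W_t$ by $W_t^d$. By Step 2,

$$
\mathbb P_nY\le\lambda_t\|f_t^\circ\|^2+3M\gamma+2M\sum_{j>t}\rho_j.
$$

On the other hand, (3.1) with $u=g_t^\circ-g_t$ gives

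$$
e_t(g_t)\le e_t(g_t^\circ)+EY+2L_{t+1}(d)/c_0,
$$

and $e_t(g_t^\circ)\le e_t(f_t^\circ)+M\gamma$. Combine these inequalities with (A.3), Lemma 3.2 and $\gamma\le\xi_t$. The result is

$$
e_t(g_t)\le\sum_{j\ge t}K_j\xi_j+2M\sum_{j>t}\rho_j+2L_{t+1}(d)/c_0.
\tag{A.5}
$$

**Step 4: Backward recursion.** Let $S_t=\sum_{j\ge t}c_0^{t-j}e_j(g_j)$, with $S_{T+1}=0$. Iterating (3.2) gives $L_{t+1}(d)\le S_{t+1}$. Since $S_t=e_t(g_t)+S_{t+1}/c_0$, inequality (A.5) implies

$$
S_t\le\sum_{j\ge t}K_j\xi_j+2M\sum_{j>t}\rho_j+(3/c_0)S_{t+1}.
\tag{A.6}
$$

Solving this recursion,

$$
S_t\le T\sum_{j\ge t}(3/c_0)^{j-t}\{K_j\xi_j+2M\rho_jI(j>t)\}.
$$

Finally, $\hat d_j=\operatorname{sign}[\hat f_j]$. Iterating (3.2) for $\hat d$ and using (A.4),

$$
L_t(\hat d)\le\sum_{j\ge t}c_0^{t-j}e_j([\hat f_j])\le S_t+M\gamma\sum_{j\ge t}c_0^{t-j}.
$$

As $\gamma\le\xi_j$, this proves (3.3). ∎

### Proof of Corollary 3.5

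Let $\omega_j$ be the bracket in (3.4), and take $K_j\ge TB$. If $\omega_j>1$ for some $j\ge t$, the claim is trivial because $L_t\le TB$. Otherwise $1/n\le1/n_j\le\lambda_j\le1$ and $1\le\sigma_j^{p_j}\le n$ for all $j\ge t$, so Theorem 3.4 applies. It suffices to show that $\xi_j\le4\omega_j$.

Drop the index, and put $x=\lambda^{q/(q+1)}$ and $y=1/(n\lambda)$. Both lie in $(0,1]$. The three terms of $\omega$ give

$$
y\le\omega^{1+\nu/2},\qquad\tau y\le\omega,\qquad x\le\omega.
$$

We have $\lambda\sigma^p=\sigma^{-qp}=x\le\omega$ and $\tau/n=\lambda\tau y\le x\tau y\le\omega^2$. Moreover $\sigma^p/n=xy$ and $1/n=x^{1+1/q}y\ge(xy)^{1+1/q}$. By the choice of $\kappa$,

$$
n^\kappa\sigma^p/n\le(xy)^{1-\kappa(1+1/q)}=(xy)^{4/(4+\nu)}\le\omega^2.
$$

Thus $\xi\le(2+\sqrt2)\,\omega$. ∎

### Proof of Proposition 3.6

*Case 1.* In Step 1, also apply (A.3) to the variables $M|g_t(H_t)|$, adding $\log2$ to $\ell$. By (A.4), every subject counted in $\rho_j$ has $|g_j(H_{ij})|\le2\gamma\le1/2$. For $j>t$ we also have $1-|g_j|\le|d_j^*-g_j|\le|\Gamma_j|\,|d_j^*-g_j|/c$ almost surely. Hence

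$$
\rho_j\le2\,\mathbb P_n\{1-|g_j(H_j)|\}\le2e_j(g_j)/c+\sum_{l\ge j}K_l\xi_l.
$$

Since $\sum_{j>t}e_j(g_j)\le S_{t+1}$, inequality (A.6) becomes

$$
S_t\le\sum_{j\ge t}K_j\xi_j+(3/c_0+4M/c)S_{t+1},
$$

and likewise at every later stage. Thus $S_t\le\sum_{j\ge t}K_j\xi_j$, with constants that depend on $c$. The end of Step 4 is unchanged.

*Case 2.* Condition on the samples of the stages after $t$. Then $\hat W_t=W_t^{\hat d}$ is a fixed function of a trajectory. Apply Steps 1–3 to the stage $t$ sample with later rules $d_j=\hat d_j$, taking the union only over $s_t$, $g_t$ and $g_t^\circ$. No weights need to be replaced. With probability at least $1-e^{-\tau}$,

$$
e_t([\hat f_t])\le K_t\xi_t+2L_{t+1}(\hat d)/c_0.
$$

By (3.2), $L_t(\hat d)\le K_t\xi_t+(3/c_0)L_{t+1}(\hat d)$. Intersect the corresponding events for stages $t,\dots,T$ and iterate.

In both cases, (3.5) follows from (3.3) as in the proof of Corollary 3.5. ∎
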